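\documentclass{article}

\usepackage{amsmath,amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pk}{\mathcal{P}^k}
\newcommand{\Pb}{\bar{\mathcal{P}}^k}
\newcommand{\po}{p^{\circ}}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Property}
\newtheorem{Lemme}{Lemma}

\begin{document}

\title{Least-squares estimation of a $k$-monotone discrete probability:
exact range of the parametric rate and local minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\paragraph{Abstract}
The least-squares estimator of a $k$-monotone probability on $\N$ is known to
converge at rate $\sqrt n$ in $L^r$ for $r\geq2$. For every $k\geq2$ and every
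$1\leq r<2$, we give a necessary and sufficient condition for this rate, and we
obtain the limit law in $L^r$ under that condition. For $r=1$ the condition
characterizes the rate in a misspecified model too. We also prove that the
estimator is locally minimax in total variation, at every $k$-monotone
probability and every sample size, up to a factor depending only on $k$.

\section{Introduction}

Shape constraints allow a distribution to be estimated nonparametrically without
any tuning parameter, an idea that goes back to Grenander \cite{Gre}. On the
integers, $k$-monotony provides a scale of such constraints, which starts with
monotony ($k=1$) and convexity ($k=2$). It is used in particular to estimate the
number of classes in a population \cite{GH}.

For $k=1$, Jankowski and Wellner \cite{JW} proved that the constrained estimator
is at least as accurate as the empirical one in every $L^r$-norm. They obtained
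the rate $\sqrt n$ in $L^1$ when $\sum_i\sqrt{p(i)}<\infty$, a condition which is
necessary if $p$ is strictly decreasing. For $k=2$, the least-squares estimator
was introduced by Durot et al.\ \cite{DHKR}, and Balabdaoui et al.\ \cite{BDK}
found its limit law when $p$ has a finite support. The completely monotone case
is studied in \cite{BF}. Devroye and Reddad \cite{DR} obtained minimax rates in
total variation for $k\leq2$ with tree-based estimators.

The least-squares estimator $\hat p$ for a general $k$ is due to Giguelay
\cite{Gig}. Her convergence theorem \cite[Theorem 5]{Gig} says that
$\sqrt n\|\hat p-\po\|_r$ is bounded in probability for $r\in[2,\infty]$, where
$\po$ is the projection of the true probability $p$ on the model. The norms with
$r<2$, and thus the total variation distance, are outside its scope.

In this article we complete that theorem. Let $I_1,I_2,\ldots$ be the intervals
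delimited by the knots of $\po$. Our main result (Theorem \ref{main}) is that, for
a $k$-monotone $p$ and $1\leq r<2$, the rate $\sqrt n$ holds in $L^r$ \emph{if and
only if}
\[
\sum_j|I_j|^{1-r}p(I_j)^{r/2}<\infty ,
\]
and that $\sqrt n(\hat p-p)$ then converges in distribution in $L^r$. For $r=1$
the criterion is valid for every probability $p$. Whether or not it is met, the
$L^1$-risk at a $k$-monotone $p$ is bounded by the best trade-off between bias and
variance over piecewise polynomials (Theorem \ref{oracle}). No estimator improves
on this bound around $p$ by more than a constant factor (Theorem \ref{minimax}).
The model for Theorem \ref{oracle} is Birg\'e's bound for the Grenander estimator
of a density \cite{Bir}.

The case $r\geq2$ rests on the fact that a projection contracts the $L^2$-norm.
For $r<2$, even a contraction in $L^r$ would not be enough: $\hat p$ may converge
at rate $\sqrt n$ while the empirical estimator converges logarithmically slowly
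(Section \ref{examples}). We show instead that the projection is stable for weak
norms attached to partitions of $\N$ (Theorem \ref{stab}). The reduction of a
constrained fit to spline projectors, followed by an appeal to Shadrin's theorem
\cite{Sha}, comes from Lebair and Shen \cite{LS}. They proved a sup-norm Lipschitz
bound for constrained spline regression when the number of design points per knot
tends to infinity. Here every integer may be a knot, so we have to carry an
estimate of Passenbrunner and Shadrin \cite{PS} over to discrete splines. We
return from weak norms to $L^1$ by counting sign changes, as in \cite{CDSS}.

Section \ref{notation} collects the facts on splines that we need. Section
\ref{lse} contains the results on $\hat p$, and Section \ref{opt} the lower bound.
Section \ref{star} deals with the estimator without mass constraint. Examples are
given in Section \ref{examples} and the proofs in Section \ref{proofs}.

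\section{$k$-monotone sequences and discrete splines\label{notation}}

We fix $k\geq2$. The letters $C,c>0$ and $\gamma\in(0,1)$ stand for constants that
depend only on $k$ and may change from line to line. Intervals are intervals of
integers, and $|A|$ is the cardinality of $A$. For a sequence $f$ we write
$f(A)=\sum_{i\in A}f(i)$, $\|f\|_{r,A}=\|f\I_A\|_r$ and $Df(i)=f(i)-f(i+1)$.

\subsection*{Definitions}

\begin{itemize}
\item A sequence $f\in L^1(\N)$ is $k$-monotone if $D^kf\geq0$. Its knots are the
integers where $D^kf>0$. These sequences form the set $\mathcal S^k$, and those of
mass one form $\Pk$.
\item For an interval $B\subset\N$, we let $[f]_B$ be the supremum of $|f(I)|$ over
the finite intervals $I\subset B$. We let $\Err(f,B)$ be the infimum of
$\|f-\pi\|_{1,B}$ over the polynomials $\pi$ of degree less than $k$.
\item A partition $\B$ is a partition of $\N$ into intervals, called blocks. It is
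\emph{regular} if $\{0\}$ is a block and the lengths of adjacent blocks differ by a
factor at most $8$. In that case $B^+$ denotes $B$ if $|B|=1$, and the union of $B$
with its two neighbours otherwise.
\item For $1\leq r<\infty$ we set, with the convention $\infty^0=1$,
\[
\|f\|_{\B,r}=\Big(\sum_{B\in\B}|B|^{1-r}[f]_B^r\Big)^{1/r}.
\]
\end{itemize}

\subsection*{Two spline bases}

For $\ell\geq1$ and $t,i\in\Z$, let
$\bar Q^\ell_t(i)=\binom{t-i+\ell-1}{\ell-1}\I_{\{i\leq t\}}$. Then
$D\bar Q^{\ell+1}_t=\bar Q^\ell_t$ and $D\bar Q_t^1=\delta_t$. For $t\in\N$, let
$Q_t^k=\bar Q_t^k/\binom{t+k}{k}$. This is a probability on $\N$, and
\begin{equation}\label{Qnorm}
\|Q_t^k\|_2^2\leq Q_t^k(0)=k/(t+k).
\end{equation}

\begin{Prop}[Lef\`evre and Loisel \cite{LL}]\label{mix}
Every $f\in\mathcal S^k$ satisfies $f=\sum_{t\geq0}D^kf(t)\,\bar Q_t^k$ on $\N$. In
particular $D^\ell f\geq0$ for $0\leq\ell\leq k$.
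\end{Prop}

We also need a local basis, the discrete B-splines (see \cite{CLR}). For integers
$s_0<\dots<s_\ell$ and $i\in\Z$, put
\[
M[s_0,\dots,s_\ell]=\ell!\sum_{u=0}^{\ell}
\frac{\bar Q^\ell_{s_u}}{\prod_{v\neq u}(s_u-s_v)},\qquad
\Phi[s_0,\dots,s_\ell](i)=\sum_{i'\geq i}M[s_0,\dots,s_\ell](i').
\]
The next property is classical; a proof is recalled in Section \ref{proofprop}.

\begin{Prop}\label{bspline}
$M[s_0,\dots,s_\ell]$ is a probability carried by $[s_0+\ell,s_\ell]$, and
\[
\frac{s_k-s_0}{k}\,M[s_0,\dots,s_k]=\Phi[s_1,\dots,s_k]-\Phi[s_0,\dots,s_{k-1}]\leq1 .
\]
\end{Prop}

Given $K=\{t_1<t_2<\cdots\}\subset\N$, set $t_j=j-1$ for $j\leq0$, and
\[
J_j=(t_{j-k},t_j],\quad h_j=|J_j|,\quad
\Phi_j=\Phi[t_{j-k+1},\dots,t_j],\quad N_j=\Phi_j-\Phi_{j-1}.
\]
The sequence $\Phi_j$ is non-increasing, equals $1$ up to $t_{j-k+1}$ and vanishes
after $t_j$. For $j\geq1$, $N_j$ has values in $[0,1]$, has mass $h_j/k$ and is
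carried by $J_j\cap\N$. On $\N$ we have $N_1+\dots+N_m=\Phi_m\leq1$, and
$N_1,\dots,N_m$ is a basis of the span of $Q^k_{t_1},\dots,Q^k_{t_m}$. We denote by
$H_{jl}$ the smallest interval containing $J_j\cup J_l$.

When $K$ is finite, $P_K$ is the orthogonal projector of $L^2(\N)$ on the span of
$(Q_t^k)_{t\in K}$, and $P_K^0$ is the orthogonal projector on the elements of this
span which have mass zero.

\section{The least-squares estimator over $k$-monotone probabilities\label{lse}}

Let $\tilde p$ be the empirical distribution of a sample $X_1,\dots,X_n$ from a
probability $p$ on $\N$. By \eqref{Qnorm}, the set $\Pk$ is not closed in $L^2(\N)$.
We denote by $\Pb$ its closure and by $\Pi$ the projection on $\Pb$.

\begin{Prop}\label{exist}
We have $\Pb=\{f\in\mathcal S^k: f(\N)\leq1\}$, and $\Pi$ maps every probability
into $\Pk$.
\end{Prop}

Thus $\hat p=\Pi\tilde p$ is the estimator of \cite{Gig}. Its target is $\po=\Pi p$,
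which equals $p$ when $p\in\Pk$.

\subsection{Stability of the projection}

\begin{Theo}\label{stab}
Let $\B$ be a partition and $1\leq r<\infty$. If $r>1$, assume that $\B$ is regular.
Then, for all $f,g\in L^1(\N)$,
\[
\|\Pi f-\Pi g\|_{\B,r}\leq C\|f-g\|_{\B,r}.
\]
\end{Theo}

The partition into singletons gives $\|\hat p-\po\|_r\leq C\|\tilde p-p\|_r$. The
partition with one block gives an inequality of Marshall type for distribution
functions (see \cite{BD} for $k=2$). The results below come from the partitions in
between.

\subsection{Risk of $\hat p$ for a fixed sample size}

Let $\sigma(B)^2=\sum_{i\in B}p(i)(1-p(i))$, so that $\sigma(B)^2\leq p(B)$.

\begin{Theo}\label{oracle}
Let $p$ be any probability and $n\geq1$.
\begin{enumerate}
\item For every partition $\B$,
\[
\E\|\hat p-\po\|_1\leq C\sum_{B\in\B}\Big(\Err(\po,B)+\frac{\sigma(B)}{\sqrt n}\Big).
\]
\item For every regular partition $\B$ and every $1\leq r\leq2$,
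\[
\E\|\hat p-\po\|_r^r\leq
C\sum_{B\in\B}|B|^{1-r}\Big(\Err(\po,B^+)+\frac{\sigma(B)}{\sqrt n}\Big)^r .
\]
\end{enumerate}
\end{Theo}

\subsection{Asymptotic behaviour of $\hat p$}

Let $\tau_1<\tau_2<\cdots$ be the knots of $\po$, in finite or infinite number. Set
$\tau_0=-1$, $I_j=(\tau_{j-1},\tau_j]$ and
\[
\Sigma_r(p)=\sum_j|I_j|^{1-r}p(I_j)^{r/2}.
\]
Let $W$ be the centred Gaussian element of $L^2(\N)$ with covariances
$p(i)\I_{\{i=j\}}-p(i)p(j)$. It is the limit in distribution of $\sqrt n(\tilde p-p)$
in $L^2(\N)$ \cite[Theorem 3.1]{JW}. For $p\in\Pk$, let $\mathcal T$ be the closure in
$L^2(\N)$ of $\{\lambda(q-p):\lambda\geq0,\ q\in\Pk\}$, and let $V$ be the projection
of $W$ on $\mathcal T$.

\begin{Theo}\label{main}
\begin{enumerate}
\item Let $p\in\Pk$ and $1\leq r<2$. The following assertions are equivalent:
\begin{enumerate}
\item $\Sigma_r(p)<\infty$;
\item $\sqrt n\|\hat p-p\|_r$ is bounded in probability;
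\item $V\in L^r(\N)$ almost surely, and $\sqrt n(\hat p-p)$ converges in distribution
to $V$ in $L^r(\N)$.
\end{enumerate}
Moreover $n^{r/2}\,\E\|\hat p-p\|_r^r\leq C\,\Sigma_r(p)/(2-r)$ for all $n$.
\item Let $p$ be any probability. Then $\sqrt n\|\hat p-\po\|_1$ is bounded in
probability if and only if $\Sigma_1(p)<\infty$. Moreover
$\sqrt n\,\E\|\hat p-\po\|_1\leq C(1+\Sigma_1(p))$ for all $n$.
\end{enumerate}
\end{Theo}

The series $\Sigma_r(p)$ has one term for each knot. It is at most
$\sum_ip(i)^{r/2}$, and may be much smaller. For every $r<2$ it diverges for some
$p\in\Pk$ (Section \ref{examples}), so $r\geq2$ is exactly the range where no
condition is needed.

If $p\notin\Pk$ and $1<r<2$, we only have sufficient conditions for the rate
$\sqrt n$, for instance $\Sigma_1(p)<\infty$ or, by Theorem \ref{oracle},
$\sum_ip(i)^{r/2}<\infty$.

\section{Optimality of $\hat p$ in total variation\label{opt}}

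For $p\in\Pk$, Theorem \ref{oracle} gives $\E\|\hat p-p\|_1\leq C\rho_n(p)$, where
\[
\rho_n(p)=\inf_{\B}\sum_{B\in\B}\Big(\Err(p,B)+\frac{\sigma(B)}{\sqrt n}\Big).
\]
This quantity is the order of the local minimax risk at $p$. We write $\E_q$ for
the expectation when the sample is drawn from $q$.

\begin{Theo}\label{minimax}
Let $p\in\Pk$, $n\geq1$ and $\mathcal V=\{q\in\Pk:\|q-p\|_1\leq\rho_n(p)\}$. Then
\[
c\,\rho_n(p)\leq\inf_{\check p}\sup_{q\in\mathcal V}\E_q\|\check p-q\|_1
\leq\sup_{q\in\mathcal V}\E_q\|\hat p-q\|_1\leq C\rho_n(p),
\]
where the infimum is over all estimators, including those that depend on $p$.
Moreover, for every probability $q$,
\begin{equation}\label{robust}
\E_q\|\hat p-q\|_1\leq C\big(\|q-p\|_1+\rho_n(p)\big).
\end{equation}
\end{Theo}

\section{The least-squares estimator over $k$-monotone sequences\label{star}}

The second estimator of \cite{Gig} is $\hat p^*=\Pi^*\tilde p$, where $\Pi^*$ is the
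projection on the closure of $\mathcal S^k$. Lemma \ref{faces} below covers $\Pi^*$,
so Theorem \ref{stab} holds for $\Pi^*$. Taking $g=0$, $r=1$ and singletons shows
that $\Pi^*$ maps $L^1(\N)$ into $\mathcal S^k$. The proofs of Theorems \ref{oracle}
and \ref{minimax}, and of Theorem \ref{main} without assertion (c), then apply to
$\hat p^*$, with $\po=\Pi^*p$.

The partition with one block and Lemma \ref{noise} also give
$\E|\hat p^*(\N)-1|\leq C/\sqrt n$ for all $p\in\Pk$. This adds a uniform rate to
the convergence of the mass stated in \cite[Property 5]{Gig}.

\section{Examples\label{examples}}

\paragraph{Spline distributions.}
If $p=Q_t^k$, then $\Sigma_1(p)=1$, so $\E\|\hat p-p\|_1\leq C/\sqrt n$ however large
the support is.

\paragraph{Sparse knots and a heavy tail.}
Let $p$ be proportional to $\sum_{j\geq1}j^{-3}Q^k_{2^j}$. By \eqref{Qnorm},
$p(I_j)\leq C\sum_{l\geq j}l^{-3}2^{j-l}\leq Cj^{-3}$. Hence $\Sigma_1(p)<\infty$, and
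$\hat p$ converges at rate $\sqrt n$ in total variation. On the other hand $\tilde p$
charges at most $n$ points, so
$\|\tilde p-p\|_1\geq p([n,\infty))\geq c/\log^2(n+1)$.

\paragraph{Zipf distributions.}
Let $p(i)$ be proportional to $(i+1)^{-1-\alpha}$, with $\alpha>0$. Then $p\in\Pk$ and
every integer is a knot. For $1\leq r<2$, the rate $\sqrt n$ therefore holds in $L^r$
if and only if $r>2/(1+\alpha)$.

\begin{Prop}\label{zipf}
If $0<\alpha<1$, then $\rho_n(p)\asymp n^{-(k+\alpha)/(2k+1+\alpha)}$, with constants
depending on $k$ and $\alpha$.
\end{Prop}

The $L^1$-risk of $\tilde p$ is at least $\sum_ip(i)(1-p(i))^n$, which has the larger
order $n^{-\alpha/(1+\alpha)}$.

\section{Proofs\label{proofs}}

We write $\xi=\tilde p-p$ and $e=\hat p-\po$. The lemmas are stated and proved in
Section \ref{lemmas}, independently of the theorems.

\subsection{Proofs of the theorems}

\subsubsection{Proof of Theorem \ref{stab}: stability}

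The norm $\|\cdot\|_{\B,r}$ is lower semicontinuous under pointwise convergence. By
Lemma \ref{faces}, it suffices to prove that for $K=\{t_1<\dots<t_m\}$ and
$f\in L^1(\N)$,
\begin{equation}\label{lin}
\|Rf\|_{\B,r}\leq C\|f\|_{\B,r},\qquad R\in\{P_K,P_K^0\}.
\end{equation}
We use $H_0$ and $\zeta$ from Lemma \ref{one}. For a finite interval $H$, put
\[
T^H(E,A)=\frac{|E\cap H|}{|H|}\,\I_{\{A\cap H\neq\emptyset\}}.
\]

\paragraph{Sequences carried by an interval.}
Let $f$ be carried by an interval $A$. Each $\Phi_l$ is an average of indicators of
half-lines, so $|\langle f,\Phi_l\rangle|\leq[f]_A$. With Lemma \ref{one} this gives
\begin{equation}\label{abel}
|\langle f,N_l\rangle|\leq2[f]_A,\qquad|\langle f,\zeta\rangle|\leq C[f]_A .
\end{equation}
Since $P_Kf=\sum_{j,l}G^{-1}_{jl}\langle f,N_l\rangle N_j$, Lemma \ref{gram} yields, for
every $E\subset\N$,
\begin{equation}\label{off}
\|P_Kf\|_{1,E}\leq C[f]_A\sum_{j,l}\gamma^{|j-l|}\,T^{H_{jl}}(E,A).
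\end{equation}
A given integer lies in $H_{jl}$ for at most $2(d+k)$ pairs with $|j-l|=d$. An
interval that meets both $A$ and $\N\setminus A$ contains an endpoint of $A$. Hence
\begin{equation}\label{cross}
\sum_{j,l}\gamma^{|j-l|}\,\I_{\{H_{jl}\text{ meets }A\text{ and }\N\setminus A\}}\leq C,
\end{equation}
and so $\|P_Kf\|_{1,\N\setminus A}\leq C[f]_A$.

Now let $I\subset A$ be a finite interval, and let $A_-,A_+$ be the parts of $A$ on
either side of $I$. Because $(P_Kg)(\N)=\langle g,\zeta\rangle$ for all $g$,
\[
(P_Kf)(I)=\langle f\I_I,\zeta\rangle-\big(P_K(f\I_I)\big)(\N\setminus I)
+\sum_{\pm}\big(P_K(f\I_{A_\pm})\big)(I).
\]
The preceding bounds, applied to $I$ and $A_\pm$, show that each term is at most
$C[f]_A$ in absolute value. Thus
\begin{equation}\label{diag}
[P_Kf]_A\leq C[f]_A .
\end{equation}

\paragraph{Summation over the blocks.}
For a general $f$, apply \eqref{abel}, \eqref{off} and \eqref{diag} to each
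$f\I_{B'}$, $B'\in\B$, and use Lemma \ref{one} for $P_K-P_K^0$. We get
$[Rf]_B\leq C\sum_{B'}T(B,B')[f]_{B'}$, where
\[
T(B,B')=\I_{\{B=B'\}}+T^{H_0}(B,B')
+\I_{\{B\neq B'\}}\sum_{j,l}\gamma^{|j-l|}\,T^{H_{jl}}(B,B').
\]
We have $\sum_BT^H(B,B')\leq1$. By \eqref{cross} with $A=B'$, it follows that
$\sum_BT(B,B')\leq C$. This proves \eqref{lin} for $r=1$.

Let $\B$ be regular and let $H$ meet $B$. At most two blocks meet $H$ without being
contained in it. Each of them is $B$, or a neighbour of $B$, or a neighbour of a
block contained in $H$. The blocks meeting $H$ therefore have total length at most
$17\max(|B|,|H|)$. As $|B\cap H|\leq\min(|B|,|H|)$, we get
$\sum_{B'}T^H(B,B')|B'|\leq17|B|$. Then \eqref{cross} with $A=B$ gives
$\sum_{B'}T(B,B')|B'|\leq C|B|$. By H\"older's inequality,
\[
|B|^{1-r}[Rf]_B^r\leq C^r\sum_{B'}T(B,B')\,|B'|^{1-r}[f]_{B'}^r .
\]
Summing over $B$ proves \eqref{lin}.

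\subsubsection{Proof of Theorem \ref{oracle}: risk bounds}

If $\pi$ is a polynomial of degree less than $k$, Lemma \ref{shape} applies to
$\hat p-\pi$ and to $\po-\pi$. Its first part gives
\[
\|\hat p-\pi\|_{1,B}\leq(k+1)\big([e]_B+\|\po-\pi\|_{1,B}\big)
\]
for every interval $B$. Hence $\|e\|_{1,B}\leq C([e]_B+\Err(\po,B))$. If $B$ is a block
of a regular partition, the second part of the lemma and the same bound on $B^+$ give
\begin{equation}\label{strong}
\|e\|_{r,B}^r\leq|B|\max_B|e|^r\leq C|B|^{1-r}\big([e]_{B^+}+\Err(\po,B^+)\big)^r .
\end{equation}
By regularity, $\sum_B|B|^{1-r}[e]_{B^+}^r\leq C\|e\|_{\B,r}^r$. In both cases we sum
over $B$, use $\|e\|_{\B,r}\leq C\|\xi\|_{\B,r}$ from Theorem \ref{stab}, and conclude
with Lemma \ref{noise}.

\subsubsection{Proof of Theorem \ref{main}: the rate $\sqrt n$ and the limit law}

By Property \ref{mix}, the restriction of $\po$ to $I_j$ is a non-negative combination
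of the $\bar Q_t^k$ with $t\geq\tau_j$. So it is a polynomial of degree less than $k$.
Let $a_j=\tau_{j-1}+1$. For $i\in I_j$ and $t\geq\tau_j$, we have
$\bar Q_t^k(i)/\bar Q_t^k(a_j)=\prod_{u=1}^{k-1}(t-i+u)/(t-a_j+u)$. Therefore
\begin{equation}\label{flat}
\po(i)\geq\po(a_j)\Big(\frac{\tau_j-i+1}{|I_j|}\Big)^{k-1}\ \ (i\in I_j),
\qquad\po(I_j)\leq|I_j|\,\po(a_j)\leq k\,\po(I_j).
\end{equation}

\paragraph{The moment bounds.}
For the second part of the theorem, apply Theorem \ref{oracle} to the partition formed
by the $I_j$ and, if there is a last knot, by the half-line beyond it. All the terms
$\Err$ vanish, and the bound follows.

Let now $p\in\Pk$. We cut each $I_j$ into blocks. If $|I_j|\leq3$ we use singletons.
Otherwise let $d\geq1$ be the largest integer with $3\cdot2^d-2\leq|I_j|$, and use the
successive lengths
\[
1,2,\dots,2^{d-1},\ x,\ 2^{d-1},\dots,2,1,\qquad\text{where }2^d\leq x<2^{d+2}.
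\]
Beyond the last knot, if any, we use singletons. This defines a regular partition
$\B$, which we keep for the rest of the proof. If $B\subset I_j$ then $B^+\subset I_j$,
so all the terms $\Err(p,B^+)$ vanish. By \eqref{flat},
\begin{equation}\label{whit}
\sum_{B\subset I_j}|B|^{1-r}p(B)^{r/2}\leq p(a_j)^{r/2}\sum_{B\subset I_j}|B|^{1-r/2}
\leq\frac{C}{2-r}\,|I_j|^{1-r}p(I_j)^{r/2}.
\end{equation}
Theorem \ref{oracle} gives the moment bound of the first part. Thus (a) implies (b).

\paragraph{The condition is necessary.}
We treat both parts together. Assume $\Sigma_r(p)=\infty$, with $r=1$ or $p\in\Pk$.
Then $\po$ has infinitely many knots. Let $N_j$, $J_j$, $h_j$ be attached to them.

Fix $j\leq\nu$. Since $\|e\|_2\leq\|\xi\|_2=O_\P(n^{-1/2})$, the points
$\tau_1,\dots,\tau_\nu$ are knots of $\hat p$ with probability tending to one. The
sequence $s=N_j-(h_j/k)Q^k_{\tau_\nu}$ has mass zero. On this event, small multiples of
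$s$ of either sign can be added to $\hat p$ and to $\po$ without breaking the
constraints. Hence $\langle\hat p-\tilde p,s\rangle=\langle\po-p,s\rangle=0$, and
\[
|\langle e-\xi,N_j\rangle|\leq2h_j\|\xi\|_2\,\|Q^k_{\tau_\nu}\|_2 .
\]
As $\nu$ is arbitrary, \eqref{Qnorm} shows that $\sqrt n\langle e-\xi,N_j\rangle\to0$ in
probability for each $j$. H\"older's inequality and $\sum_jN_j\leq1$ now give, for fixed
$\nu$,
\[
n^{r/2}\|e\|_r^r\geq\sum_{j\leq\nu}h_j^{1-r}|\langle\sqrt n\,e,N_j\rangle|^r
\ \xrightarrow{\ d\ }\ \Gamma_\nu:=\sum_{j\leq\nu}h_j^{1-r}|\langle W,N_j\rangle|^r .
\]
By Minkowski's inequality and the equivalence of Gaussian moments,
$(\E\Gamma_\nu^2)^{1/2}\leq C\,\E\Gamma_\nu$. When $\E\Gamma_\nu>0$, the Paley--Zygmund
inequality thus yields
\[
\liminf_n\P\big(n^{r/2}\|e\|_r^r>\E\Gamma_\nu/2\big)\geq c .
\]
It remains to show that $\E\Gamma_\nu\to\infty$. The variance of $\langle W,N_j\rangle$ is
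at least $(1-p(J_j))\langle p,N_j^2\rangle$, and $p(J_j)\to0$. So it is enough to prove
\begin{equation}\label{div}
\sum_jh_j^{1-r}\langle p,N_j^2\rangle^{r/2}=\infty .
\end{equation}

Suppose $r=1$. On $I_j$ we have $N_j+\dots+N_{j+k-1}=1$, so
$\sum_{l=j}^{j+k-1}\langle p,N_l^2\rangle\geq p(I_j)/k$. Taking square roots and summing
over $j$ gives \eqref{div}.

Suppose $p\in\Pk$. Let $A=\{i\in J_j\cap\N:\tau_j-i+1>h_j/(2k)\}$. Since $N_j\leq1$ has
mass $h_j/k$, we have $N_j(A)\geq h_j/(2k)$, and hence $\sum_AN_j^2\geq h_j/(2k)^2$. By
\eqref{flat} and the monotony of $p$, we have $p\geq(2k)^{1-k}p(a_j)$ on $A$. The $j$-th
term of \eqref{div} is therefore at least
\[
c\,h_j^{1-r/2}p(a_j)^{r/2}\geq c\,|I_j|^{1-r}p(I_j)^{r/2},
\]
and \eqref{div} follows.

\paragraph{The limit law.}
Clearly (c) implies (b). Assume (a). Convergence in $L^2(\N)$ follows from the classical
directional differentiability of projections \cite{Zar}. Indeed $\sqrt n\,e$ is the
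projection of $\sqrt n\,\xi$ on $\sqrt n(\Pb-p)$, and these closed convex sets increase
to a dense subset of $\mathcal T$. Their projections are $1$-Lipschitz and converge
pointwise to the projection on $\mathcal T$. By the extended continuous mapping theorem,
$\sqrt n\,e\to V$ in distribution in $L^2(\N)$. To get (c) we need tightness in
$L^r(\N)$, which now amounts to
\begin{equation}\label{tight}
\lim_{x\to\infty}\limsup_n\P\big(\sqrt n\|e\|_{r,(x,\infty)}>\varepsilon\big)=0
\qquad\text{for all }\varepsilon>0 .
\end{equation}

\emph{First case: the support of $p$ is $[0,s]$.} The cone generated by $\Pb-p$ consists
of the $f\in L^1(\N)$ such that $f(\N)\leq0$ and $D^kf\geq0$ outside the knots of $p$.
Such sequences are non-negative on $(s,\infty)$. By Fatou's lemma this cone is closed, so
it equals $\mathcal T$. If $V(\N)<0$, every $\bar Q_t^k$ is an admissible direction at
$V$. The argument of Property \ref{exist} then gives $V(\N)\geq W(\N)=0$, a
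contradiction. So $V(\N)=0$. For $x\geq s$,
\[
\sqrt n\|e\|_{r,(x,\infty)}\leq\sqrt n\,e((x,\infty))=-\sqrt n\,e([0,x])
\ \xrightarrow{\ d\ }\ V((x,\infty)),
\]
and \eqref{tight} follows.

\emph{Second case: the support of $p$ is infinite.} Take $\nu\geq\nu_0+k$, and put
$A=[0,\tau_{\nu_0}]$ and $E=(\tau_\nu,\infty)$. Write $\xi=\xi'+\xi''$ with
\[
\xi''=\xi\I_{\N\setminus A}-\xi(\N\setminus A)\delta_0 .
\]
Then $\xi'$ is carried by $A$, has mass zero, and $\sqrt n\,\E\|\xi'\|_1\leq|A|+1$. By
Lemma \ref{noise}, \eqref{whit} and (a), the quantity
$\sup_nn^{r/2}\E\|\xi''\|_{\B,r}^r$ tends to $0$ as $\nu_0\to\infty$.

We apply Lemma \ref{faces} to $\tilde p$ and $p$. For $\lambda\in[0,1]$,
\[
\|\Pi_L(p+\lambda\xi)-p\|_2\leq\|\xi\|_2+\|\Pi_Lp-p\|_2 .
\]
So, with probability tending to one, all the sets $K$ that occur for large $L$ contain
$\tau_1,\dots,\tau_\nu$. For such a $K$, if $N_l$ charges $A$ and $N_j$ charges $E$, then
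$j-l\geq\nu-\nu_0-k$. Lemma \ref{gram} gives
$\|P_K\xi'\|_{1,E}\leq C\gamma^{\nu-\nu_0}\|\xi'\|_1$. Lemma \ref{one} gives
$|\zeta-1|\leq C\gamma^{\nu-\nu_0}$ on $A$. Since $\xi'(\N)=0$, it follows that
\[
\|(P_K-P_K^0)\xi'\|_1\leq C|\langle\xi',\zeta\rangle|\leq C\gamma^{\nu-\nu_0}\|\xi'\|_1 .
\]
We apply \eqref{lin} to $\xi''$, use $\|\cdot\|_{\B,r}\leq\|\cdot\|_1$, and let
$L\to\infty$. With \eqref{strong} this gives, with probability tending to one,
\[
\|e\|_{r,E}\leq C\|e\I_E\|_{\B,r}
\leq C\|\xi''\|_{\B,r}+C\gamma^{\nu-\nu_0}\|\xi'\|_1 .
\]
Choosing $\nu_0$ large, and then $\nu$ large, proves \eqref{tight}.

\subsubsection{Proof of Theorem \ref{minimax}: local minimax risk}

\paragraph{Upper bound.}
Couple samples from $q$ and $p$ so that each pair of observations differs with
probability $\|q-p\|_1/2$. Their empirical distributions satisfy
$\E\|\tilde q-\tilde p\|_1\leq\|q-p\|_1$. By Theorem \ref{stab} with singletons,
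\[
\|\Pi\tilde q-q\|_1\leq C\|\tilde q-\tilde p\|_1+\|\Pi\tilde p-p\|_1+\|p-q\|_1 .
\]
Theorem \ref{oracle} now gives \eqref{robust}, and the upper bound follows.

For the lower bound, let $\mathcal R$ be the minimax risk over $\mathcal V$, and write
$\rho=\rho_n(p)$, $\mu=D^kp$ and $\epsilon=1-p(0)$. We may assume $\rho>0$, hence
$\epsilon>0$. We use the methods of Le Cam and Assouad \cite[Chapter 2]{Tsy}. Call two
probabilities \emph{close} if their $n$-fold products are within total variation distance
$1/2$. By Pinsker's inequality, this holds if their $\chi^2$ divergence is at most
$1/(2n)$.

\paragraph{Step 1: a two-point bound.}
We show that
\begin{equation}\label{two}
\mathcal R\geq c\min\big(\rho,\sqrt{\epsilon/n}\big).
\end{equation}
It suffices to find $q\in\Pk$ with $\|q-p\|_1\geq c\sqrt{\epsilon/n}$ such that every
point of the segment from $p$ to $q$ is close to $p$. If $n\epsilon\leq1$, take
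$q=p+(Q_t^k-p)/(2n)$, with $t$ so large that $\|Q_t^k-p\|_1\geq1$.

Let $n\epsilon>1$. Put $s=0$ if $p(0)>1/2$, and otherwise let $s$ be the largest integer
with $p([0,s])\leq1/2$. Set
\[
\psi=\bar Q_s^k/\bar Q_s^k(0),\qquad\bar\psi=\langle p,\psi\rangle,\qquad
w=\langle p,|\psi-\bar\psi|\rangle .
\]
If $p(0)>1/2$, then $w=2p(0)\epsilon$. Otherwise $p([0,s])\geq1/4$, because $p$ is
non-increasing. Since $\psi(\N)=(s+k)/k$, Chebyshev's sum inequality gives
$\bar\psi\geq1/(4k)$, and so $w\geq\bar\psi/2\geq1/(8k)$. In both cases
$\epsilon/(8k)\leq w\leq2\epsilon$.

Take $q=p\,(1+\eta(\psi-\bar\psi))$ with $\eta=1/(2\sqrt{n\epsilon})$. The Leibniz rule for
differences and Property \ref{mix} show that $p\psi$ is $k$-monotone, so $q\in\Pk$. We
have $\|q-p\|_1=\eta w$ and $\chi^2(q,p)\leq\eta^2w\leq1/(2n)$. This proves \eqref{two}.

\paragraph{Step 2: a partition adapted to $p$.}
For $B=[a,b]$, with $b\leq\infty$, put $d_B(t)=\min(t-a+1,b-t+1)$ and
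$\kappa(B)=\sum_{t\in B}\mu(t)d_B(t)^k$. Then
\begin{equation}\label{curv}
\Err(p,B)\leq\kappa(B)\leq k!\,p(B).
\end{equation}
Indeed, on $B$, the sequence $\bar Q_t^k$ vanishes if $t<a$ and is a polynomial if $t>b$.
If $t\in B$, its mass on $B$ is $\binom{t-a+k}{k}$, which lies between $(t-a+1)^k/k!$ and
$(t-a+1)^k$. If moreover $b<\infty$, its $L^1$-distance on $B$ to its polynomial
continuation is $\binom{b-t}{k}$. Property \ref{mix} then gives \eqref{curv}.

Starting from the integer $1$, we form consecutive finite intervals $B_1,B_2,\ldots$, each
as short as possible subject to
\[
\kappa(B_j)>\sqrt{w_j/n},\qquad\text{where }w_j=p(B_j).
\]
By \eqref{curv}, $nw_j>(k!)^{-2}$. So the construction stops, and leaves a half-line
$B_\infty$ with $\kappa(B_\infty)\leq\sqrt{\epsilon/n}$, by monotone convergence. Let
$B_j'$ be $B_j$ without its last point. Then $\Err(p,B_j')\leq\sqrt{w_j/n}$. The partition
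formed by $\{0\}$, $B_\infty$, and the non-empty sets $B_j'$ and $B_j\setminus B_j'$ gives
\[
\rho\leq3\sum_j\sqrt{w_j/n}+3\sqrt{\epsilon/n}.
\]

Call $j>k$ \emph{good} if $w_l\leq4k^2w_j$ for $j-k\leq l<j$, and put
$U_j=B_{j-k}\cup\dots\cup B_j$. If $j>k$ is not good, then
$\sqrt{w_j}\leq(2k)^{-1}\sum_{l=j-k}^{j-1}\sqrt{w_l}$. Hence
\[
\sum_j\sqrt{w_j}\leq2k\sqrt\epsilon+2\sum_{j\text{ good}}\sqrt{w_j}.
\]
Among the good indices, keep the residue class modulo $k+1$ which contributes most to this
sum. The corresponding $U_j$ are disjoint. Discard those with $p(U_j)>1/4$; there are at
most three. Split the others into at most four groups of total probability at most $1/2$,
and keep the group which contributes most. We obtain a set $\mathcal J$ of good indices,
with disjoint $U_j$, such that $U=\bigcup_{\mathcal J}U_j$ has $p(U)\leq1/2$ and
\begin{equation}\label{rhoS}
\rho\leq C\big(S+\sqrt{\epsilon/n}\big),\qquad S=\sum_{j\in\mathcal J}\sqrt{w_j/n}.
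\end{equation}

\paragraph{Step 3: local perturbations.}
For each good $j$ we build a probability $g_j$, carried by $U_j$, such that
\begin{equation}\label{pert}
D^kg_j\geq-C\sqrt{n/w_j}\;\mu\,\I_{U_j},\qquad g_j\leq Cp/w_j .
\end{equation}
Let $Y_0,\dots,Y_k$ be independent, where $Y_u$ has law $\mu(t)d_B(t)^k/\kappa(B)$ on
$B=B_{j-k+u}$. Note that $|Y_u-Y_v|\geq d_B(Y_u)$ for $v\neq u$. Note also that
$D^kM[s_0,\dots,s_k]$ is carried by the points $s_u$, where it equals
$k!/\prod_{v\neq u}(s_u-s_v)$.

\emph{First case: $nw_j\leq16$.} Take $g_j=\E M[Y_0,\dots,Y_k]$. On each $B_l\subset U_j$,
\[
|D^kg_j|\leq k!\,\mu/\kappa(B_l)\leq(k!)^2n\mu .
\]
As $g_j=\sum_tD^kg_j(t)\bar Q_t^k$, we also get $g_j\leq(k!)^2np$. Since $nw_j\leq16$,
\eqref{pert} follows.

\emph{Second case: $nw_j>16$.} Write $B_j=[a,b]$ and $h=|B_j|$. Let $z$ be the smallest
integer with $p([a,z])\geq w_j/2$. Then $p([z,b])\geq w_j/2$, so $p(z)\geq w_j/(2h)$.

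We claim that $z-a+1\geq ch$. This is clear if $z=b$. Otherwise $[a,z]\subset B_j'$. Choose
a polynomial $\pi$ of degree less than $k$ with $\|p-\pi\|_{1,B_j'}\leq w_j/4$. By the third
part of Lemma \ref{shape}, $|\pi|\leq Cw_j/h$ on $B_j'$. Since $\pi([a,z])\geq w_j/4$, the
claim follows.

Take $g_j=\E M[Y_0,\dots,Y_{k-1},z]$. We have $z-Y_u\geq ch$ for $u<k$. By Property
\ref{bspline}, $g_j\leq C/h$ and $g_j$ vanishes after $z$, so $g_j\leq Cp/w_j$. On $B_j$ we
have $D^kg_j\geq0$. For $t\in B_l$, with $j-k\leq l<j$,
\[
|D^kg_j(t)|\leq\frac{\mu(t)d_{B_l}(t)^k}{\kappa(B_l)}\cdot\frac{C}{h\,d_{B_l}(t)^{k-1}}
\leq C\mu(t)\,\frac{|B_l|}{h}\sqrt{\frac n{w_l}} .
\]
The monotony of $p$ gives $|B_l|/h\leq w_l/w_j$, and $w_l\leq4k^2w_j$ because $j$ is good.
This proves \eqref{pert}.

\paragraph{Step 4: the hypercube.}
Assume $S>0$. Let $\theta=\min(\theta_0,\rho/(2S))$, where $\theta_0$ is small and depends
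only on $k$. Put $\eta_j=\theta\sqrt{w_j/n}$ and
\[
q_\omega=p+\sum_{j\in\mathcal J}\omega_j\eta_j(g_j-p),\qquad\omega\in\{0,1\}^{\mathcal J}.
\]
We have $\sum_j\eta_j\leq\theta k!\sum_jw_j\leq1/2$, so $q_\omega\geq p/2$. By \eqref{pert}
and the disjointness of the $U_j$, $D^kq_\omega\geq(1/2-C\theta)\mu\geq0$. Also
$\|q_\omega-p\|_1\leq2\theta S\leq\rho$. Thus $q_\omega\in\mathcal V$.

If $\omega$ and $\omega'$ differ only at $j$, then
\[
\chi^2(q_{\omega'},q_\omega)\leq2\eta_j^2\sum_{i:\,p(i)>0}\frac{g_j(i)^2}{p(i)}
\leq\frac{C\theta^2}{n}\leq\frac1{2n},
\]
so $q_\omega$ and $q_{\omega'}$ are close. For all $\omega$ and $\omega'$,
\[
\|q_\omega-q_{\omega'}\|_{1,U}\geq(1-p(U))\sum_j\eta_j|\omega_j-\omega_j'|
\geq\frac12\sum_j\eta_j|\omega_j-\omega'_j| .
\]
Given an estimator $\check p$, let $q_{\check\omega}$ be a vertex nearest to it in $L^1$.
Then $\|\check p-q_\omega\|_1\geq\frac14\sum_j\eta_j\I_{\{\check\omega_j\neq\omega_j\}}$.
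When $\omega$ is uniform, closeness implies that each of these events has probability at
least $1/4$. Hence $\mathcal R\geq\theta S/16\geq c\min(\rho,S)$. With \eqref{two} and
\eqref{rhoS}, this gives $\mathcal R\geq c\rho$.

\subsection{Proofs of the properties\label{proofprop}}

\paragraph{Proof of Property \ref{bspline}.}
The number $M[s_0,\dots,s_\ell](i)$ is $\ell!$ times the divided difference of
$t\mapsto\bar Q_t^\ell(i)$ at $s_0,\dots,s_\ell$. This function vanishes for $t<i$. For
$t\geq i-\ell+1$ it is a polynomial with leading term $t^{\ell-1}/(\ell-1)!$. This gives
the support. Likewise $\Phi[s_0,\dots,s_\ell](i)$ is $\ell!$ times the divided difference
of $t\mapsto\bar Q_t^{\ell+1}(i)$, so it equals $1$ for $i\leq s_0$. The stated identity is
the recursion for divided differences.

It remains to prove positivity. For $\ell=1$, $M$ is uniform on $(s_0,s_1]$. For
$\ell\geq2$, put $x=i-\ell+1$. Then
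$(\ell-1)\bar Q_t^\ell(i)=(t-x)\bar Q_t^{\ell-1}(i)$, and the Leibniz rule gives
\[
M[s_0,\dots,s_\ell](i)=\frac{\ell}{\ell-1}\,
\frac{(s_\ell-x)M[s_1,\dots,s_\ell](i)+(x-s_0)M[s_0,\dots,s_{\ell-1}](i)}{s_\ell-s_0}.
\]
For $i\in[s_0+\ell,s_\ell]$ we have $s_0\leq x\leq s_\ell$, and we conclude by induction.

\paragraph{Proof of Property \ref{exist}.}
The set $\{f\in\mathcal S^k:f(\N)\leq1\}$ is closed, by Fatou's lemma. By \eqref{Qnorm},
each of its elements is the limit of $f+(1-f(\N))Q_t^k\in\Pk$ as $t\to\infty$.

Let $p$ be a probability and $f=\Pi p$. If $f(\N)<1$, every $\bar Q_t^k$ is an admissible
direction at $f$, so $\langle f-p,\bar Q_t^k/\bar Q_t^k(0)\rangle\geq0$. Letting
$t\to\infty$, dominated convergence gives $f(\N)\geq p(\N)=1$, a contradiction.

\paragraph{Proof of Property \ref{zipf}.}
Here the constants also depend on $\alpha$. By the mean value theorem,
$D^kp(t)\asymp(t+1)^{-k-1-\alpha}$. Let $x_0=\lceil n^{1/(2k+1+\alpha)}\rceil$. We must show
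that $\rho_n(p)\asymp x_0^{-k-\alpha}$.

Cut $[0,x_0)$ into singletons. They contribute at most
$Cx_0^{(1-\alpha)/2}n^{-1/2}\leq Cx_0^{-k-\alpha}$. For each $d\geq0$ with
$2^{d\alpha}\leq x_0^{2k+1}$, put $x=2^dx_0$ and cut $[x,2x)$ into
$\nu=\lceil x_02^{-d\alpha/(2k+1)}\rceil$ blocks of nearly equal length. By \eqref{curv}
they contribute at most
\[
C\big(x^{-\alpha}\nu^{-k}+\sqrt{\nu x^{-\alpha}/n}\big)
\leq Cx_0^{-k-\alpha}\,2^{-d\alpha(k+1)/(2k+1)},
\]
which is summable in $d$. The remaining half-line has mass at most $C/n$, and contributes at
most $C/n$. This proves the upper bound.

Conversely, let a block $B$ have $h\geq1$ points in $[x_0,2x_0)$. Then
$\sigma(B)/\sqrt n\geq cx_0^{-k-1-\alpha}$. Since $\Err(p,[t,t+k])\geq2^{-k}D^kp(t)$, we also
have $\Err(p,B)\geq c\lfloor h/(k+1)\rfloor x_0^{-k-1-\alpha}$. So $B$ contributes at least
$chx_0^{-k-1-\alpha}$. Summing over the blocks gives the lower bound.

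\subsection{Technical lemmas\label{lemmas}}

In the first two lemmas, $K=\{t_1<\dots<t_m\}$ is any finite non-empty subset of $\N$.

\begin{Lemme}\label{gram}
The inverse of $G=(\langle N_j,N_l\rangle)_{1\leq j,l\leq m}$ satisfies
$|G^{-1}_{jl}|\leq C\gamma^{|j-l|}/|H_{jl}|$.
\end{Lemme}

\begin{Lemme}\label{one}
Let $H_0=[0,t_m]$ and $\zeta=P_K\I_{H_0}$. Then
$P_K^0=P_K-\zeta\langle\zeta,\cdot\rangle/\|\zeta\|_2^2$. On $\N$ we have
$\zeta=\Phi_m+\sum_jc_jN_j$, with $|c_j|\leq C\gamma^{m-j}$. Moreover $|\zeta|\leq C\I_{H_0}$
and $\|\zeta\|_2^2\geq|H_0|/k$.
\end{Lemme}

\begin{Lemme}\label{faces}
Let $\Pi_L$ be the projection on the convex hull of $0,Q_0^k,\dots,Q_L^k$, and let
$f,g\in L^2(\N)$. Then $\Pi_Lf\to\Pi f$ in $L^2(\N)$. Moreover $\Pi_Lf-\Pi_Lg$ is a convex
combination of finitely many vectors $P_K(f-g)$ or $P_K^0(f-g)$, where each $K$ is the set of
knots of $\Pi_L(g+\lambda(f-g))$ for some $\lambda\in[0,1]$. The same holds for $\Pi^*$, with
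the cone generated by $Q_0^k,\dots,Q_L^k$ in place of the convex hull.
\end{Lemme}

\begin{Lemme}\label{shape}
Let $g$ be a real sequence with $D^kg\geq0$ on $\N$.
\begin{enumerate}
\item For every interval $B$, $\|g\|_{1,B}\leq(k+1)[g]_B$.
\item For every block $B$ of a regular partition, $\max_B|g|\leq C\|g\|_{1,B^+}/|B|$.
\item If $D^kg=0$, then $\max_B|g|\leq C\|g\|_{1,B}/|B|$ for every finite interval $B$.
\end{enumerate}
\end{Lemme}

\begin{Lemme}\label{noise}
For every interval $B$, $\E[\xi]_B^2\leq C\sigma(B)^2/n$.
\end{Lemme}

\paragraph{Proof of Lemma \ref{gram}.}
We compare $G$ with its continuous counterpart; see \cite{KP} for other perturbations of
Shadrin's theorem. Three published results are used.
\begin{itemize}
\item[(i)] Consider the B-splines of order $k$, normalized to sum to one, on a finite knot
sequence whose two end knots have multiplicity $k$. The entry $(j,l)$ of the inverse of their
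Gram matrix is at most $C\gamma^{|j-l|}/\lambda_{jl}$ in absolute value, where $\lambda_{jl}$
is the length of the convex hull of the two supports
\cite[Theorem 1.2 and proof of Lemma 2.1]{PS}.
\item[(ii)] All minors of this Gram matrix are non-negative, by the total positivity of
B-splines \cite[Chapter 10]{Kar}.
\item[(iii)] If a matrix of bandwidth $k$ and its inverse have Euclidean operator norms at most
$C$, then the entries of the inverse are at most $C'\gamma^{|j-l|}$ in absolute value, where
$C'$ and $\gamma<1$ depend only on $C$ and $k$ \cite{Dem}.
\end{itemize}

\emph{The continuous matrix.} Let $\mathcal N_j$ be the normalized B-spline on $\mathbb R$ with
knots $t_{j-k},\dots,t_j$, and let $\mathcal G$ be the Gram matrix of
$\mathcal N_1,\dots,\mathcal N_m$. It is obtained from a matrix as in (i) by deleting indices at
both ends. Deleting an extreme index $w$ changes the entries $a_{jl}$ of the inverse into
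$a_{jl}-a_{jw}a_{wl}/a_{ww}$. By (ii), both the old and the new entries have the weak sign
$(-1)^{j+l}$, so their absolute values do not increase. Hence
\begin{equation}\label{cont}
|\mathcal G^{-1}_{jl}|\leq C\gamma^{|j-l|}/|H_{jl}| .
\end{equation}

\emph{Comparison with $G$.} Let $\phi_i$ be the normalized B-spline with knots $i-k,\dots,i$.
These functions are non-negative, have integral one and sum to one. Moreover $(k-1)!\,\phi_i(x)$
is the $k$-th backward difference of $t\mapsto(t-x)_+^{k-1}$ at $t=i$. Summing $k$ times gives
$(t-x)_+^{k-1}=(k-1)!\sum_i\bar Q_t^k(i)\phi_i(x)$ for $t\in\Z$. Taking divided differences in
$t$, we obtain
\[
\mathcal N_j=\sum_iN_j(i)\phi_i .
\]
By Jensen's inequality, $G-\mathcal G$ is positive semi-definite. Furthermore
\[
\mathcal G_{jl}-G_{jl}=\sum_{|d|<k}\Big(\int\phi_0\phi_d\Big)
\sum_iN_j(i)\big(N_l(i+d)-N_l(i)\big).
\]
Since $N_l$ has total variation at most $2$, we get $|\mathcal G_{jl}-G_{jl}|\leq2k$. Both
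matrices vanish for $|j-l|\geq k$.

Let $\Lambda=\mathrm{diag}(\sqrt{h_j})$. By \eqref{cont}, $\Lambda\mathcal G^{-1}\Lambda$ has norm
at most $C$. So has $\Lambda G^{-1}\Lambda$, because $G-\mathcal G$ is positive semi-definite. The
band matrix $\Lambda^{-1}G\Lambda^{-1}$ has entries in $[0,1]$. Thus (iii) and $h_j\geq1$ give
$|G^{-1}_{jl}|\leq C\gamma^{|j-l|}$. We insert this bound and \eqref{cont} in the identity
\[
G^{-1}=\mathcal G^{-1}+\mathcal G^{-1}(\mathcal G-G)G^{-1}.
\]
After increasing $\gamma$ and using symmetry, we obtain
\begin{equation}\label{first}
|G^{-1}_{jl}|\leq C\gamma^{|j-l|}/\max(h_j,h_l).
\end{equation}

\emph{From $\max(h_j,h_l)$ to $|H_{jl}|$.} Let $j\leq l$. As in \cite{PS}, consider a longest
interval $(t_{w-1},t_w]$ contained in $H_{jl}$. Its length $\lambda$ is at least
$|H_{jl}|/(l-j+k)$. If $w\leq j$, then $h_j\geq\lambda$. Otherwise $j<w\leq l$. Let $G'$ be the
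Gram matrix of $N_1,\dots,N_{w-1}$, which also satisfies \eqref{first}. The first $w-1$ entries of
the $l$-th column of $GG^{-1}$ vanish, so
\[
G^{-1}_{jl}=-\sum_{u<w\leq v<u+k}(G')^{-1}_{ju}\,G_{uv}\,G^{-1}_{vl}.
\]
In this sum $G_{uv}\leq h_u$ and $h_v\geq\lambda$. In both cases \eqref{first} gives
$|G^{-1}_{jl}|\leq C\gamma^{l-j}/\lambda$. A last increase of $\gamma$ absorbs the factor $l-j+k$.

\paragraph{Proof of Lemma \ref{one}.}
Every $s$ in the range of $P_K$ satisfies $s(\N)=\langle s,\zeta\rangle$. This gives the formula
for $P_K^0$. With $s=Q^k_{t_m}$ and \eqref{Qnorm}, it also gives $\|\zeta\|_2^2\geq(t_m+k)/k$.

On $\N$, the sequence $\Phi_m$ lies in the range of $P_K$. The difference $\I_{H_0}-\Phi_m$ has
values in $[0,1]$ and vanishes up to $t_{m-k+1}$. Its scalar product with $N_l$ is therefore zero
for $l\leq m-k+1$, and at most $h_l$ otherwise. Lemma \ref{gram} gives the bound on $c_j$, and the
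bound on $|\zeta|$ follows.

\paragraph{Proof of Lemma \ref{faces}.}
The simplices increase with $L$, and their union is dense in $\Pb$ by Property \ref{mix}. Hence
$\Pi_Lf\to\Pi f$.

Let $F$ be a face of the simplex. The points projected into the relative interior of $F$ form a
convex set, namely the sum of this relative interior and the normal cone of $F$. On that set,
$\Pi_L$ is the orthogonal projection on the affine hull of $F$. Its linear part is $P_K$ if
$0\in F$, and $P_K^0$ otherwise, where $K=\{t:Q_t^k\in F\}$. These sets cut the segment from $g$ to
$f$ into finitely many subsegments. Since $\Pi_L$ is continuous, the result follows by adding its
increments over them. For $\Pi^*$ the proof is the same, and only the $P_K$ occur.

\paragraph{Proof of Lemma \ref{shape}.}
If $g$ had strictly alternating signs at $k+2$ points, then $Dg$ would have them at $k+1$ points,
and finally $D^kg$ would take both signs. So $\N$ splits into at most $k+1$ intervals on which $g$
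keeps a weak sign. This proves the first part.

The second part is clear if $|B|<8k$. Otherwise let $x\in B$ and $1\leq h\leq|B|/(8k)$, so that
$[x-h,x+kh]\subset B^+$. For $y\in\N$, the sum $\sum_{u=0}^k(-1)^u\binom kug(y+uh)$ is a
non-negative combination of values of $D^kg$. Taking $y=x$ bounds $g(x)$ from below, and taking
$y=x-h$ bounds it from above. Thus
\[
|g(x)|\leq2^k\sum_{u\in\{-1,1,\dots,k\}}|g(x+uh)| ,
\]
and we average over $h$.

In the third part we may again assume $|B|\geq8k$. The sums above now vanish, so
$|g(x)|\leq2^k\sum_{u=1}^k|g(x\pm uh)|$ for either sign whose points lie in $\N$. We choose the
side of $x$ on which $B$ is longer, and average over $h$ as before.

\paragraph{Proof of Lemma \ref{noise}.}
By symmetrization, $\E[\xi]_B^2\leq4n^{-2}\,\E\sup_{I\subset B}|\sum_i\varepsilon_i\I_I(X_i)|^2$,
where the $\varepsilon_i$ are independent random signs. Given the sample, order the observations
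that fall in $B$. The sum over $I$ is then a difference of two partial sums of the signs. Doob's
inequality gives $\E[\xi]_B^2\leq64\,p(B)/n$.

If $p\leq1/2$ on $B$, then $p(B)\leq2\sigma(B)^2$ and the proof is complete. Otherwise remove the
only point $i_0$ with $p(i_0)>1/2$. It satisfies $\E\,\xi(i_0)^2=\sigma(\{i_0\})^2/n$, and the
previous case applies to the two remaining intervals.

\end{document}
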